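# Truthful Sequential Review on Every Coauthorship Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Schoenebeck and Su showed that reviewing an author's papers in the order she reports makes it optimal for her to rank them honestly, even if she only wants more acceptances. Their theory covers single-author papers. The standard remedy for coauthorship is to partition the papers among the authors and discard all other comparisons. We give a sequential review mechanism that uses every author's full ranking on an arbitrary coauthorship network. If reviews are independent and coauthors agree on the order of the papers, honest ranking is a Nash equilibrium. A monotone stopping rule can be enforced truthfully for all coauthors, on all networks and for all noise distributions, exactly when it ignores the order of past scores.

We then determine how well a conference can do when fixed teams submit arbitrarily many papers. For this we assume that a sufficiently low score proves a paper to be below the bar, together with a detection-rate condition and a continuity condition. This covers bounded noise with density bounded away from zero, but not Gaussian noise. Up to constants that depend only on the score model, the minimax regret on every hypergraph of teams is:

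1. the **matching number** for mechanisms that are truthful in equilibrium, the same as with unconditionally honest authors;
2. the **fractional cover number** for mechanisms that are truthful in dominant strategies;
3. the **cover number** for partition mechanisms.

The constants are asymptotically exact in a flaw-detection model as the probability of missing a flaw tends to zero.

## 1 Introduction

Authors know a great deal about their own submissions, and a conference that is short of reliable reviews would like to use this knowledge. Su [1] showed that an author will honestly rank her papers if her utility is convex in the calibrated review scores. Convexity is a poor description of accept/reject decisions, and Zhang, Schoenebeck and Su [2] removed it with *sequential review*. The conference goes down the author's list and may stop after a poor review, so she wants her best work at the top.

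The argument of [2] concerns one author. Most papers have several, and much of the available information comes from the overlaps. At ICML 2023, only 24.3% of authors had two or more submissions, yet 77.0% of papers had such an author [3]. Coauthorship is the first limitation that [2] lists. The remedy suggested there is to assign each paper to one of its authors, which discards every comparison between papers assigned to different people. For a class of isotonic mechanisms, such a partition is known to be unavoidable [4].

The difficulty is that one author's list changes the value of positions on another's. If a coauthor's list is likely to block a joint paper, an author would rather give her top position to a weaker paper that nobody else can block. This leads to two questions. Can accept/reject decisions use all the rankings truthfully? If so, what is gained over a partition?

We answer the first question with *joint sequential review*. A paper is reviewed once it has reached the top of all its authors' lists, and its score enters all their records. When an author is stopped, her remaining papers leave her coauthors' lists **without counting against them**. A paper therefore puts an author at risk only when it can also earn her an acceptance, and this restores the incentive to rank honestly.

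The answer to the second question involves three classical parameters. View each team of coauthors as a hyperedge on the set of authors. Let $\nu$ be the largest number of disjoint teams, and let $\tau$ be the smallest number of authors who together meet every team. Let $\nu^*$ be the common value of the linear relaxations of these two problems. Under our assumptions on the scores, the chain $\nu\le\nu^*\le\tau$ measures the performance of three classes of mechanisms.

### 1.1 Contributions and Results

**Truthful mechanisms for all networks.** Suppose that scores are independent and stochastically increasing in quality, and that coauthors agree on the order of the papers. Honest ranking is then an equilibrium of joint sequential review for every monotone stopping rule that is symmetric in past scores (Theorem 4.1). Examples are the coin-flip rule of [2], per-author caps, and rules that allow several strikes. Symmetry is also necessary if the rule is to be enforced for every coauthor on all networks and for all noise distributions (Theorem 4.2). In particular, the credit pool of [2] does not in general survive coauthorship.

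**Minimax regret.** Regret is the conference's loss relative to accepting exactly the papers above the bar. We fix the teams and take the worst case over the number and quality of their papers. Assume that sufficiently low scores are conclusive and occur often enough for bad papers, and that score distributions vary continuously (Assumptions 1 and 2). Theorem 5.1 gives the following bounds on every network, where $\lambda$ and $\kappa$ depend only on the score model.

| Class of mechanisms | Lower bound | Upper bound |
|---|---|---|
| Any mechanism, given the true rankings | $\lambda\nu$ | $\kappa\nu$ |
| Truthful in equilibrium | $\lambda\nu$ | $\kappa\nu$ |
| Truthful in dominant strategies | $\lambda\nu^*$ | $\kappa\nu^*$ |
| Truthful and based on a partition | $\lambda\tau$ | $\kappa\tau$ |

Under these assumptions, joint sequential review is thus within a constant of the best use that can be made of honest rankings. Each further restriction can cost a factor close to the team size. In the flaw-detection model, $\kappa/\lambda$ tends to one as reviews become accurate, and the last three classes are strictly separated already on three authors.

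**A limit on dominant strategies.** The bound $\lambda\nu^*$ applies to all randomized ranking mechanisms that are truthful in dominant strategies, whether or not they are sequential. We show that when teams have many papers, the influences of different coauthors on a paper must approximately add up. The authors' total influences then form a fractional cover, and the conference pays for the weight of this cover.

## 2 Related Works

The closest work is [2]. We take from it the utility model and the single-author sequential mechanisms. It proves a sufficient condition for truthfulness and evaluates conference utility by simulation.

The isotonic mechanism [1] was extended to overlapping ownership by Wu, Xu, Guo and Su [4]. They assume convex utility and, as we do, that coauthors know a common true order. They prove that honest ranking is an equilibrium when the papers are partitioned into blocks with common owners. They also show that within a class of isotonic-regression mechanisms, truthfulness forces such a partition, and they leave other mechanisms open. Wen et al. [5] apply the isotonic approach to best paper awards. Shan et al. [6] study the truthful acquisition of items from a single owner. Submission limits under coauthorship have been studied with a view to fair desk rejection [7] and to the design of quotas [8]. We are not aware of earlier published work that gives the accept/reject mechanisms or the regret bounds obtained here.

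Several of our tools are classical. Exchanging two adjacent jobs is a standard argument in scheduling [9]. Under our one-strike rule, the failed papers form a greedy matching, the construction that yields stable partnerships under a common ranking [10]. Lemma 6.1 adapts Gibbard's observation that strategyproof lotteries respond only locally to a swap [11]. His decomposition of such lotteries inspired Lemma 6.2. His theorem does not apply directly, because our agents rank different sets of papers and acceptance probabilities need not sum to one. The statistical lower bounds use two-point testing [12].

## 3 Model

A *network* is a finite nonempty family $\mathcal T$ of teams, each a nonempty finite set of authors. A *fractional matching* assigns weights $\mu_T\ge0$ to the teams so that $\sum_{T\ni a}\mu_T\le1$ for every author $a$. A *fractional cover* assigns weights $w_a\ge0$ to the authors so that $\sum_{a\in T}w_a\ge1$ for every team $T$. By linear programming duality, the largest total weight of a fractional matching equals the smallest total weight of a fractional cover. This value is $\nu^*$. Restricting to integer weights gives $\nu$ and $\tau$, respectively.

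Each team submits a finite number of papers, possibly zero. Write $P$ for the set of papers, $A_j$ for the team of paper $j$, and $P_a$ for the papers of author $a$. The conference knows who wrote each paper.

Paper $j$ has a quality $q_j$ in an interval $Q$ whose interior contains $0$. It is *good* if $q_j\ge0$ and *bad* otherwise. Its review score $r_j\in\mathbb R$ has distribution $F_{q_j}$, independently across papers. We assume throughout that $F_q$ is nondecreasing in $q$ in the sense of first-order stochastic dominance. The model of [2], in which $r_j=q_j+\epsilon_j$ with i.i.d. noise, is a special case.

Each author reports a ranking $\pi_a$ of $P_a$. A profile $\pi=(\pi_a)_a$ is *consistent* if all its rankings are restrictions of one total order on $P$. A *true order* is any total order along which quality is nonincreasing, and it induces a *truthful profile*. Ties are therefore broken arbitrarily, but in the same way by everyone.

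A mechanism maps the profile and the scores to a random set of accepted papers. Let $y_j=y_j(\pi,q)$ be the probability that $j$ is accepted. Author $a$ maximizes
$$\sum_{j\in P_a}u_a(q_j)\,y_j,$$
where $u_a$ is nonnegative, nondecreasing and unknown to the conference.

**Definition 1.** A mechanism is *truthful* if every truthful profile is a Nash equilibrium, for all qualities and all reward functions $u_a$. It is *dominant-strategy truthful* if, for all qualities and reward functions, every ranking of $P_a$ by nonincreasing quality is a best response to all reports of the other authors.

**Definition 2.** A *partition mechanism* splits $P$ into blocks so that the papers in each block have a common author. The split may be random, but it is independent of the reports and scores. The decisions may use all the scores, but they use the rankings only through comparisons within blocks.

The conference's utility is the total quality of the accepted papers. Its *regret* is therefore
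$$\sum_{j\text{ good}}q_j(1-y_j)+\sum_{j\text{ bad}}|q_j|\,y_j .$$

## 4 Truthful Joint Sequential Review

This section defines the mechanism and identifies the stopping rules for which it is truthful. No further assumption on the scores is needed.

### 4.1 The Joint Sequential Review Mechanism

**Definition 3.** A *review rule* assigns a number $s(h)\in[0,1]$ to each finite sequence $h$ of scores. We require that $s(\varnothing)=1$, that $s(h,r)\le s(h)$, and that $s$ is nondecreasing in each score. The rule is *order-free* if permuting $h$ never changes $s(h)$.

For a single author, $s(h)$ is the probability that reviewing continues past the scores $h$. Here are four examples.

- *Coin flip* [2]: $s(r_1,\dots,r_t)=\prod_i c(r_i)$, for a nondecreasing $c:\mathbb R\to[0,1]$.
- *A cap of $b\ge1$ papers*: $s(r_1,\dots,r_t)=\mathbf 1[t<b]$.
- *$b\ge1$ strikes*: $s(h)=1$ if fewer than $b$ scores in $h$ lie below a threshold, and $s(h)=0$ otherwise.
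- *Credit pool* [2], with linear credits and no initial credit: $s(h)=1$ if all partial sums of $h$ are nonnegative, and $s(h)=0$ otherwise.

The first three rules are order-free. The last is not, since $s(1,-1)=1$ and $s(-1,1)=0$.

Fix a review rule $s$ and a nondecreasing acceptance policy $P_{\rm acc}:\mathbb R\to[0,1]$.

> **Mechanism 1: Joint sequential review.**
>
> After the reports are made, draw independent uniform numbers $\xi_a\in[0,1)$. Each author has a record $h_a$, initially empty, and is *active* while $\xi_a<s(h_a)$. All papers start out *pending*.
>
> **Sequential stage.** While some pending paper comes first among the pending papers in the ranking of each of its authors:
>
> 1. Review such a paper $j$, choosing by index if there are several. Accept it with probability $P_{\rm acc}(r_j)$. It is no longer pending.
> 2. Append $r_j$ to the record of every author in $A_j$.
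> 3. *Drop* every pending paper that has an inactive author. A dropped paper is rejected without review and enters no record.
>
> **Closing round.** If papers are still pending, review them all. Such a paper $j$ is *eligible* if each of its authors would remain active after appending, in her order, the scores of the pending papers she ranked above $j$. Accept an eligible paper $j$ with probability $P_{\rm acc}(r_j)$, and reject the ineligible papers.

We also call the papers reviewed in the sequential stage eligible. The eligibility of $j$ is decided without looking at $r_j$, so the two are independent.

On a consistent profile the closing round is never used, because the first pending paper in the underlying total order can always be reviewed. The set of reviewed papers then satisfies the following condition.

> $(\ast)$ A paper is reviewed if and only if each of its authors is active after the scores of the reviewed papers that she ranked above it.

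By induction along the total order, $(\ast)$ determines the reviewed set uniquely. Hence the outcome is the same as if we always reviewed the first pending paper in that order.

Condition $(\ast)$ says that no author is reviewed beyond her stopping point, and that no paper is denied review for any other reason. We say that a mechanism *enforces* $(s,P_{\rm acc})$ if, on consistent profiles, its acceptance probabilities are those given by $(\ast)$ and $P_{\rm acc}$. It may behave arbitrarily on other profiles.

### 4.2 An Exact Condition for Truthfulness

**Theorem 4.1.** *If the review rule $s$ is order-free, then joint sequential review is truthful on every network and for every score model of Section 3.*

An author's report can affect her coauthors, then their coauthors, and eventually her own later papers. The proof avoids tracing these effects by exchanging two consecutive reviews. If she survives both, the whole network ends up in the same state either way. If she does not, the state of the network no longer matters to her.

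*Proof.* Fix a true order and an author $a$, and let all other authors report truthfully. For $j\in P_a$, put
$$v_j=u_a(q_j)\,\mathbb E[P_{\rm acc}(r_j)].$$
Her expected reward from $j$ is $v_j$ times the probability that $j$ is eligible. If $j$ precedes $k$ in the true order, then $v_j\ge v_k\ge0$ and $r_j$ stochastically dominates $r_k$.

A *state* $S$ consists of the pending papers and the records of their authors, all of whom are active. Since $s$ is order-free, we may treat the records as multisets. Given the past, the pending scores have their original distributions, each $\xi_b$ of an author with a pending paper is uniform on $[0,s(h_b))$, and all these variables are independent.

Let $V(S)$ be the expected future reward of $a$ when the pending papers are processed in the true order, by steps 1–3. At the initial state, this is her reward from honest reporting. We prove two claims by induction on the number of pending papers. In both, $j$ denotes the first pending paper in the true order and $h$ denotes the record of $a$. If $a$ has no pending paper, all her future rewards are zero and the claims are trivial.

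**Claim 1.** *Suppose that $k$ comes first among the pending papers for each of its authors other than $a$. Then processing $k$ and continuing in the true order gives $a$ at most $V(S)$.*

There is nothing to prove if $k=j$. Otherwise, compare two policies.

- Policy I processes $k$, then $j$ if it is still pending, and then follows the true order.
- Policy II processes $j$, then $k$ if it is still pending, and then follows the true order.

Policy I is the one in the claim. Policy II gives at most $V(S)$, by the induction hypothesis applied after $j$. It remains to show that II is at least as good as I.

No author other than $a$ wrote both $j$ and $k$, since such an author would rank $j$ above $k$. If the two papers have no common author, the two reviews commute and the policies have the same outcome.

Suppose that $a$ wrote both. The second paper is then dropped exactly when the first makes $a$ inactive. Let $c_j=\mathbb E[s(h,r_j)]/s(h)$ and define $c_k$ in the same way, so that $1\ge c_j\ge c_k$. On these two papers, the advantage of II over I is
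$$(v_j+c_jv_k)-(v_k+c_kv_j)=v_j(1-c_k)-v_k(1-c_j)\ge0 .$$
She earns later rewards only if she survives both reviews. Under either policy this is the event $\xi_a<s(h,r_j,r_k)$, and on this event both policies reach the same state. This proves Claim 1.

**Claim 2.** *Running the closing round at $S$, with any ranking by $a$, gives her at most $V(S)$.*

We first show that if $j\in P_a$, moving $j$ to the top of her ranking does not hurt her. Let $k_1,\dots,k_t$ be the pending papers that she ranked above $j$, in her order, and put
$$\gamma_i=\mathbb E[s(h,r_{k_1},\dots,r_{k_i})]/s(h),\qquad \gamma_0=1 .$$
The other authors of $j$ rank it first among their pending papers. The move therefore raises its probability of eligibility from $\gamma_t$ to $1$, a gain of $v_j(1-\gamma_t)$. The probability that $k_i$ is eligible falls by at most
$$\gamma_{i-1}-\mathbb E[s(h,r_{k_1},\dots,r_{k_{i-1}},r_j)]/s(h)\le\gamma_{i-1}-\gamma_i .$$
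Her total loss is thus at most $\sum_i v_{k_i}(\gamma_{i-1}-\gamma_i)\le v_j(1-\gamma_t)$. The papers she ranked below $j$ are unaffected, because $s$ is order-free.

We may now assume that $j$ comes first for all its authors. Compare the immediate closing round with processing $j$ by steps 1–3 and then running the closing round. Paper $j$ is eligible in both. A paper that is dropped after $j$ would have been ineligible anyway. For any other paper, each author's eligibility test now involves a subset of the scores it involved before. Removing scores cannot decrease an order-free rule, so every eligible paper remains eligible. The induction hypothesis, applied after $j$, proves Claim 2.

Finally, let $a$ report any ranking. Each step of the mechanism is either a review of the kind in Claim 1 or the closing round. One more induction on the number of pending papers shows that her expected reward from any state $S$ is at most $V(S)$. ∎

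The condition on $s$ cannot be weakened, however inconsistent reports are handled. Appendix A proves the following converse.

**Theorem 4.2.** *Suppose that the review rule $s$ is not order-free and that $P_{\rm acc}$ is not identically zero. Then there are a network and an additive i.i.d. noise distribution for which no mechanism enforcing $(s,P_{\rm acc})$ is truthful. The noise has finite support, and the violation occurs when all papers have equal quality.*

### 4.3 Non-truthful Examples

**Independent vetoes.** A tempting alternative applies a pass/fail test to each paper. It accepts a paper if that paper passes and so does every paper that any of its authors ranked above it.

Let $b$ write $l$ alone, let $a$ and $b$ write $j$ together, and let $a$ write $k$ alone. The true order is $l,j,k$, each paper passes with probability $1/2$, and $u_a\equiv1$. Honest reporting gives $a$ the reward $1/4+1/4$. Ranking $k$ first gives her $1/2+1/8$, so she lies.

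Under Mechanism 1 with one strike, a failure of $l$ removes $j$ at no cost to $k$. Her honest reward rises to $1/4+3/8$, and the gain from lying disappears.

**The credit pool.** The credit pool of Section 4.1 is truthful for one author [2], but by Theorem 4.2 it is not truthful on networks. Whether a coauthor lets a later paper through can depend on one particular earlier score. The author then has a reason to arrange her list so that her credit survives in exactly those cases.

## 5 Evaluating Review Mechanisms on a Network

We now compare the classes of mechanisms from Section 3. The *worst-case regret* of a mechanism on $\mathcal T$ is the supremum of its regret over all sets of submissions, all qualities and all truthful profiles. We write $R_{\rm all}$, $R_{\rm eq}$, $R_{\rm ds}$ and $R_{\rm part}$ for its infimum over, respectively, all mechanisms, truthful mechanisms, dominant-strategy truthful mechanisms, and truthful partition mechanisms.

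### 5.1 Assumptions and Results

The upper bounds use the following assumption.

**Assumption 1 (conclusive low scores).** There are a threshold $\theta$ and a constant $\kappa<\infty$ such that $f(q)=\Pr_{r\sim F_q}(r<\theta)$ satisfies
$$f(q)=0\quad\text{for }q\ge0,\qquad |q|\,(1-f(q))\le\kappa f(q)\quad\text{for }q<0 .$$

A paper *fails* if its score is below $\theta$. The assumption says that good papers never fail, and that bad papers fail often enough relative to the harm they cause. The second assumption is used only in the lower bound for dominant strategies.

**Assumption 2 (continuity).** The map $q\mapsto F_q$ is continuous in total variation at every $q\ne0$.

The lower bounds are expressed in terms of the regret that is unavoidable for a single paper. For $q^-<0<q^+$ in $Q$ and $\beta\in[0,1]$, let
$$\lambda_0=\int\min\big\{\beta|q^-|\,dF_{q^-},\ (1-\beta)q^+\,dF_{q^+}\big\}.$$
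Every randomized decision based on one score satisfies
$$\beta|q^-|\Pr(\text{accept}\mid q^-)+(1-\beta)q^+\Pr(\text{reject}\mid q^+)\ge\lambda_0. \tag{1}$$
Let $\lambda$ be the supremum of $\lambda_0$ over $q^-$, $q^+$ and $\beta$.

**Theorem 5.1.** *Under Assumptions 1 and 2, every network satisfies*

1. $\lambda\nu\le R_{\rm all}\le R_{\rm eq}\le\kappa\nu$;
2. $\lambda\nu^*\le R_{\rm ds}\le\kappa\nu^*$;
3. $\lambda\tau\le R_{\rm part}\le\kappa\tau$.

Sections 5.2 and 5.3 prove the upper bounds. Section 6 proves the lower bound in part 2, and Appendix B proves the other two lower bounds.

**Example 5.1 (bounded noise).** Let $Q=\mathbb R$ and $r=q+\epsilon$. Suppose that $\epsilon$ is supported on $[-\sigma,\sigma]$ and has a density that is at least $c>0$ there. Both assumptions hold with $\theta=-\sigma$ and $\kappa=1/c$. Taking $q^\pm=\pm\sigma/2$ and $\beta=1/2$ gives $\lambda\ge c\sigma^2/4$. For uniform noise, $\kappa=2\sigma$ and $\lambda\ge\sigma/8$.

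**Example 5.2 (flaw detection).** Let $Q=[-1,1]$. A good paper always scores $1$. A bad paper scores $0$ unless the reviewer misses its flaw, which happens with probability $p\in(0,1)$ and results in the score $1$. Both assumptions hold with $\theta=1$ and $\kappa=p/(1-p)$. Taking $q^\pm=\pm1$ and $\beta=1/(1+p)$ gives $\lambda\ge p/(1+p)$. Hence, as $p\to0$ and uniformly over networks,
$$R_{\rm eq}=(1+O(p))\,p\nu,\qquad R_{\rm ds}=(1+O(p))\,p\nu^*,\qquad R_{\rm part}=(1+O(p))\,p\tau .$$
If the teams are the three pairs among three authors, then $(\nu,\nu^*,\tau)=(1,3/2,2)$. In this case $R_{\rm eq}<R_{\rm ds}<R_{\rm part}$ for every $p<1/7$.

**The size of the gaps.** If teams have at most $d$ members, then $\tau\le d\nu$, because the authors in a maximum matching form a cover. Either step of the chain can account for almost this whole factor. The lines of a projective plane with $d$ points per line have $\nu=1$ and $\nu^*=d-1+1/d$. The family of all $d$-subsets of $N$ authors has $\nu^*=N/d$ and $\tau=N-d+1$.

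### 5.2 The One-Strike Mechanism

The *one-strike mechanism* is Mechanism 1 with $P_{\rm acc}(r)=\mathbf 1[r\ge\theta]$ and the rule that stops an author at her first score below $\theta$. It is truthful by Theorem 4.1. Its protection against bad papers holds even if authors lie, collude or disagree.

**Proposition 5.2.** *For every profile, the one-strike mechanism has the following properties.*

1. *At most $\nu$ eligible papers fail. In particular, on a consistent profile the number of reviews exceeds the number of acceptances by at most $\nu$.*
2. *Under Assumption 1, $\sum_{j\text{ bad}}|q_j|\,y_j\le\kappa\nu$.*
3. *Under Assumption 1, if every author ranks her good papers above her bad ones, then every good paper is accepted with probability one.*

*Proof.* Suppose that an eligible paper $j$ fails and that one of its authors ranks $k$ below $j$. Paper $k$ cannot be reviewed before $j$. If $k$ has not already been dropped, the failure of $j$ either drops it or makes it ineligible in the closing round. Hence the eligible papers that fail have pairwise disjoint teams. This proves part 1.

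Let $e_j$ be the probability that $j$ is eligible. Since eligibility is independent of $r_j$,
$$\sum_{j\text{ bad}}|q_j|\,y_j=\sum_{j\text{ bad}}|q_j|(1-f(q_j))\,e_j\le\kappa\sum_j f(q_j)\,e_j .$$
The last sum is the expected number of eligible papers that fail. Part 2 now follows from part 1.

A good paper almost surely does not fail. It can then be rejected only if one of its authors ranked a failed paper above it, and failed papers are bad. This proves part 3. ∎

Parts 2 and 3 give $R_{\rm eq}\le\kappa\nu$. For a single author, the mechanism is the naive sequential review mechanism of [2] with threshold $\theta$. In that case it is truthful and has regret at most $\kappa$.

To obtain $R_{\rm part}\le\kappa\tau$, take a minimum cover and assign each paper to one of its authors in the cover. Then run the single-author mechanism on each of the at most $\tau$ blocks.

### 5.3 The Fractional Mechanism

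For dominant strategies, we divide each paper among its authors. Let $w$ be an optimal fractional cover. For $a\in A_j$, define the share
$$\alpha_{a,j}=\frac{w_a}{\sum_{b\in A_j}w_b}\le w_a .$$

> **Mechanism 2: Fractional review.**
>
> Review all papers. For each paper $j$, draw an author $a\in A_j$ with probability $\alpha_{a,j}$, and then draw a level $t$ uniformly from $[0,\alpha_{a,j})$. Accept $j$ if the single-author one-strike mechanism accepts it when run on $P_{a,t}=\{k\in P_a:\alpha_{a,k}>t\}$ in the order reported by $a$.

**Proposition 5.3.** *Fractional review is dominant-strategy truthful. Under Assumption 1, its worst-case regret is at most $\kappa\nu^*$.*

*Proof.* Let $y_j^{a,t}$ be the acceptance probability of $j$ in the run on $P_{a,t}$. Then
$$y_j=\sum_a\int_0^{w_a}\mathbf 1[j\in P_{a,t}]\,y_j^{a,t}\,dt,\qquad 1=\sum_a\int_0^{w_a}\mathbf 1[j\in P_{a,t}]\,dt .$$
The report of $a$ affects only her own runs. The part of her utility that depends on it is
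$$\int_0^{w_a}\sum_{j\in P_{a,t}}u_a(q_j)\,y_j^{a,t}\,dt,$$
and honest ranking maximizes the integrand for every $t$. The two identities also show that the regret is the sum over $a$ of the integrated regrets of her runs. This is at most $\kappa\sum_a w_a=\kappa\nu^*$. ∎

## 6 The Cost of Dominant Strategies

This section proves that $R_{\rm ds}\ge\lambda\nu^*$. We first describe how a dominant-strategy truthful mechanism responds to a swap. We then extract a fractional cover from these responses, and finally combine it with inequality (1).

### 6.1 Swaps

Call a ranking *sorted* if quality is nonincreasing along it.

**Lemma 6.1.** *Suppose that Assumption 2 holds, the mechanism is dominant-strategy truthful, and no quality is zero. Fix the reports of all authors other than $a$. Suppose that a sorted ranking of $a$ places $j$ directly above a paper $k$ of equal quality. Then exchanging $j$ and $k$ does not increase $y_j$, preserves $y_j+y_k$, and preserves $y_l$ for every other $l\in P_a$.*

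*Proof.* Let $U$ be a nonempty initial segment of a sorted ranking $\pi_a$. Perturb the qualities within $Q$ so that they decrease strictly along $\pi_a$. A threshold reward function then gives reward $1$ on $U$ and reward $0$ on $P_a\setminus U$. Hence $\pi_a$ maximizes $\sum_{l\in U}y_l$ over all her reports. By Assumption 2, this remains true in the limit as the perturbation vanishes.

The two rankings in the lemma are both sorted, so they give equal sums on every initial segment that they share. Taking differences proves the two preservation statements. The inequality for the segment ending at $j$ proves the remaining statement. ∎

### 6.2 Influences Form a Fractional Cover

The next lemma is purely combinatorial. Suppose that each team $T$ has a set $C_T$ of at least $m$ papers, and let $C=\bigcup_TC_T$. For every profile of rankings of these papers, suppose that we are given numbers $z_j\ge0$, $j\in C$, with three properties.

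- **(Z1)** If an author ranks $j$ directly above $k$ and exchanges them, then $z_j$ does not increase, $z_j+z_k$ is preserved, and the values of her other papers are preserved.
- **(Z2)** Relabeling papers within a set $C_T$ permutes the values accordingly.
- **(Z3)** On every consistent profile, $\sum_{j\in C}z_j\le B$.

Fix a *base order* on $C$ that begins with one paper $j_T$ from each team. We call these papers the *leaders*, and we call the induced rankings the *base reports*. Let $t_T$ be the value of $z_{j_T}$ on the profile obtained by moving $j_T$ to the front of the base order. Put $L=\sum_T|T|$.

**Lemma 6.2.** *Under (Z1)–(Z3), every fractional matching $\mu$ satisfies*
$$\sum_T\mu_T\,t_T\le\Big(1+\frac{2L}{m}\Big)B .$$

The numbers $t_T$ come from different profiles, so (Z3) alone only bounds each of them by $B$. The lemma holds because an author's influence does not disappear when she changes her ranking. It moves to another of her papers.

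*Proof.* **Step 1: the influences of coauthors add up.** Fix a team $T$, and write $j=j_T$ and $C'=C_T\setminus\{j\}$. Hold all authors outside $T$ at their base reports. By (Z1), $z_j$ depends on the ranking of $a\in T$ only through the set $U_a$ of papers that she puts above $j$. Write $z_j=\varphi\big((U_a)_{a\in T}\big)$. Again by (Z1), $\varphi$ is nonincreasing in each $U_a$.

Consider the decrease in $\varphi$ when a paper $k\in C'$ is added to $U_a$. We claim that this decrease is unchanged when a paper $l\notin C_T$ is added to $U_b$, for any other author $b\in T$.

To see this, choose rankings in which $a$ has $j$ directly above $k$, and $b$ has $j$ directly above $l$. The decrease in $z_j$ caused by the swap of $a$ equals the increase in $z_k$. Now $k$ is also a paper of $b$, and it is not involved in her swap. Her swap therefore leaves $z_k$ unchanged, both before and after the swap of $a$. This proves the claim.

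Take sets $V_a$, $a\in T$, that are disjoint from $C_T$. Add $C'$ to them one author at a time, in a fixed order of the authors. By the claim, the decrease in $\varphi$ at the step of author $a$ does not depend on $V_b$ for $b\ne a$. Call this decrease $I_{a,T}(V_a)\ge0$. Then
$$\varphi\big((V_a)_a\big)=\sum_{a\in T}I_{a,T}(V_a)+\varphi\big((V_a\cup C')_a\big).$$

The last term is at most $\eta=\varphi(C',\dots,C')$. To bound $\eta$, move all of $C_T$ to the front of the base order. The resulting profile is consistent, and the reports outside $T$ are unchanged. Take any $k\in C_T$, and let every author in $T$ move $k$ to the bottom of this initial block. This does not increase $z_k$, and by (Z2) the resulting value is $\eta$. Hence (Z3) gives $m\eta\le B$. We conclude that
$$z_{j_T}=\sum_{a\in T}I_{a,T}(V_a)+e,\qquad 0\le e\le B/m, \tag{2}$$
whenever the authors outside $T$ give their base reports and each $a\in T$ puts above $j_T$ a set $V_a$ disjoint from $C_T$. The error $e$ may depend on the profile.

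**Step 2: each author's total influence is nearly conserved.** Let $V_{a,T}$ be the set of papers that $a$ puts above $j_T$ in her base report. It consists of leaders of other teams. Define
$$W_a=\sum_{T\ni a}I_{a,T}(V_{a,T}).$$
Summing (2) over the teams at the base profile and using (Z3) gives $\sum_aW_a\le B$.

Fix $T\ni a$, and let $a$ alone move $j_T$ to the top of her ranking. She swaps only leaders, so the sum of $z$ over her leaders is preserved. For every team $T'\ni a$, formula (2) applies both before and after the move, because no author outside $T'$ changes her report. The terms $I_{b,T'}$ with $b\ne a$ do not change.

Let $n_a$ be the number of teams containing $a$. It follows that after the move, her own terms sum to at most $W_a+n_aB/m$. They are nonnegative, and one of them is $I_{a,T}(\varnothing)$. Therefore
$$I_{a,T}(\varnothing)\le W_a+n_aB/m .$$

**Step 3: the covering inequality.** Applying (2) with every $V_a$ empty gives
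$$t_T\le\sum_{a\in T}\Big(W_a+\frac{n_aB}{m}\Big)+\frac Bm .$$
Multiply by $\mu_T$ and sum over the teams. Since $\sum_{T\ni a}\mu_T\le1$, $\sum_an_a=L$ and $\sum_T\mu_T\le L$, the total is at most $B+2LB/m$. ∎

### 6.3 The Lower Bound

*Proof that $R_{\rm ds}\ge\lambda\nu^*$.* Fix $q^-<0<q^+$ and $\beta$. Take a dominant-strategy truthful mechanism with finite worst-case regret $R$. Let each team $T$ submit $3m$ papers, denoted $(T,1),\dots,(T,3m)$.

We may first relabel the papers of each team uniformly at random, run the mechanism, and undo the relabeling. This preserves dominant-strategy truthfulness and the regret bound. We therefore assume that the mechanism treats the papers of each team symmetrically.

For $g\in\{m,\dots,2m\}^{\mathcal T}$, let $q^g$ give the paper $(T,i)$ quality $q^+$ if $i\le g_T$, and quality $q^-$ otherwise. Each team then has at least $m$ good papers and at least $m$ bad ones. Define a true order for $q^g$ that consists of four segments:

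1. the papers $(T,i)$ with $i<g_T$;
2. the papers $(T,g_T)$;
3. the papers $(T,g_T+1)$;
4. the papers $(T,i)$ with $i>g_T+1$.

Each segment is sorted first by a fixed order of the teams and then by $i$. Under the qualities $q^g$, define two probabilities.

- $t_T^-(g)$ is the probability that $(T,g_T+1)$ is accepted when it is moved to the front of the bad papers in this order.
- $t_T^+(g)$ is the probability that $(T,g_T)$ is rejected when it is moved to the end of the good papers in this order.

**These probabilities are small on average.** Let $\mu$ be an optimal fractional matching. Apply Lemma 6.2 to the bad papers with $z_j=y_j$, keeping the good papers fixed at the top of every ranking. Property (Z1) is Lemma 6.1, and (Z2) is the symmetry arranged above. A consistent profile on the bad papers extends to a truthful profile, so (Z3) holds with $B=R/|q^-|$.

Apply the lemma again to the good papers, keeping the bad papers fixed at the bottom. This time read all rankings in reverse, and take $z_j=1-y_j$ and $B=R/q^+$. Combining the two bounds gives, for every $g$,
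$$\sum_T\mu_T\Big(\beta|q^-|\,t_T^-(g)+(1-\beta)q^+\,t_T^+(g)\Big)\le\Big(1+\frac{2L}m\Big)R. \tag{3}$$

**They cannot both be small.** Suppose that $g_T<2m$. Let $g'$ be obtained from $g$ by increasing $g_T$ by one, and let $j=(T,g_T+1)$. The vectors $q^g$ and $q^{g'}$ differ only in the quality of $j$.

Let $\pi$ be the profile that defines $t_T^-(g)$, and let $\pi'$ be the profile that defines $t_T^+(g')$. In both underlying orders, the papers above $j$ are exactly those that are good under $q^g$. Both orders arrange the papers of the other teams in the same way, so the authors outside $T$ give the same reports in $\pi$ and $\pi'$.

Under $q^{g'}$, both profiles are sorted. Each author in $T$ can pass from $\pi'$ to $\pi$ by adjacent swaps of papers of equal quality, none of which involves $j$. Lemma 6.1 therefore gives $y_j(\pi,q^{g'})=y_j(\pi',q^{g'})$.

Thus $t_T^-(g)$ and $t_T^+(g')$ are the two error probabilities of one decision about $j$, made at the same profile $\pi$. The other scores are independent of $r_j$ and have the same distribution in both cases. By (1),
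$$\beta|q^-|\,t_T^-(g)+(1-\beta)q^+\,t_T^+(g')\ge\lambda_0. \tag{4}$$

Now average (3) over a uniformly random $g$. For each $T$, a fraction $m/(m+1)$ of the vectors $g$ have $g_T<2m$, and the map $g\mapsto g'$ is injective. Hence (4) gives
$$\frac m{m+1}\,\lambda_0\,\nu^*\le\Big(1+\frac{2L}m\Big)R. \tag{5}$$
Letting $m\to\infty$ and taking the supremum over $q^-$, $q^+$ and $\beta$ proves that $R\ge\lambda\nu^*$. ∎

## 7 Limitations, Discussions, and Future Work

**Disagreement and collusion.** Theorem 4.1 concerns deviations by one author from a commonly known order. Real coauthors sometimes disagree [13], and they may also deviate together. The theorem covers neither situation. Proposition 5.2 still bounds the loss from bad papers, and it protects the good ones as long as nobody ranks a bad paper above a good one. A conference that wants honesty to be optimal whatever the coauthors report can use fractional review. Theorem 5.1 shows what that requirement costs.

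**Gaussian noise.** Our mechanisms remain truthful under Gaussian noise, but the regret upper bounds do not apply. Some restriction on the noise is needed for regret to be bounded independently of the number of papers. With unit Gaussian noise, $n$ papers that all have quality $n^{-1/2}$ cannot be reliably distinguished from $n$ papers that all have quality $-n^{-1/2}$. Even one honest author then forces regret $\Omega(\sqrt n)$. We leave the Gaussian rates on networks open.

**Few papers per team.** The lower bound for dominant strategies uses many papers from each team. By (5), $3L$ papers per team already force regret at least $\lambda\nu^*/6$. We do not determine the optimal dominant-strategy regret when every team has only one paper. We also treat the teams as fixed, so strategic changes to author lists are outside the model.

**Delay.** Papers that can be reviewed at the same moment of the sequential stage have disjoint teams, so they can be reviewed in parallel. As in [2], a conference may also collect all reviews at once and run the mechanism afterwards. This preserves the incentives and the regret, but gives up the saving in reviews.

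## 8 Conclusion

When coauthors agree on the order of their papers, a conference need not partition the papers to obtain honest rankings. Sequential review can be enforced for all coauthors on every network, and the order-free rules are exactly those for which this is always truthful. Under Assumptions 1 and 2, a one-strike rule performs within a constant of any mechanism that is handed the true rankings. Requiring dominant strategies raises the minimax regret from the matching number to the fractional cover number, and requiring a partition raises it to the cover number.

## Appendix A: Proofs in Section 4

*Proof of Theorem 4.2.* Since $s$ is not order-free, there is a sequence of some length $t$ on which exchanging two entries changes $s$. For any sequence $x$ of length $t$, write $\bar x$ for the result of exchanging the entries in those two positions, and put $D(x)=s(x)-s(\bar x)$.

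Choose a finite set $X$ of scores such that $D$ is not identically zero on $X^t$ and $P_{\rm acc}$ is positive somewhere on $X$. Let all qualities be zero, let the noise be uniform on $X$, and let all rewards equal one. Below, $Z_1,Z_2,\dots$ are independent and uniform on $X$.

**Detecting the asymmetry.** For $1\le i\le n$ and $x\in X$, define
$$\chi_{n,i}(x)=\mathbb E\big[s(Z_1,\dots,Z_{i-1},x,Z_{i+1},\dots,Z_n)\big].$$
Call two scores in $X$ equivalent if all these functions agree on them. The rule $s$ is nondecreasing in each score, and every sequence over $X$ has positive probability. Hence replacing a score by an equivalent one never changes $s$ on a sequence over $X$. It follows that $D$ depends only on the equivalence classes of its arguments.

The functions $\chi_{n,i}$ separate the finitely many classes. By polynomial interpolation, their finite products, including the empty product, span all functions on the classes. So $D$ is a linear combination of functions of the form $\prod_{l=1}^t\psi_l(x_l)$, where each $\psi_l$ is such a product. Since $\mathbb E[D(Z_1,\dots,Z_t)^2]>0$, one of these functions satisfies
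$$\mathbb E\Big[D(Z_1,\dots,Z_t)\prod_{l=1}^t\psi_l(Z_l)\Big]\ne0. \tag{6}$$

**The network.** Author $a$ has papers $j_1,\dots,j_t$ and $k$. For each factor $\chi_{n,i}$ of each $\psi_l$, add a new author, called a helper. The helper coauthors $j_l$ and $k$, and she has $n-1$ papers of her own. She ranks $j_l$ in position $i$ and ranks $k$ last.

Compare two reports of $a$. The first is $j_1,\dots,j_t,k$, and the second exchanges the two chosen positions. Both give consistent profiles. Indeed, list the helpers' own papers that they rank above their shared papers, then $j_1,\dots,j_t$ in the order reported by $a$, then the helpers' remaining own papers, and finally $k$. Since all qualities are equal, both profiles are truthful. A truthful mechanism must therefore give $a$ the same utility in both.

**The utilities differ.** Let $J$ be the set of papers $j_l$ whose helpers are all active on reaching $j_l$. This set depends only on the scores of the helpers' own papers and on their variables $\xi$. It does not depend on the report of $a$, on $\xi_a$, or on the scores of $j_1,\dots,j_t$. These scores are i.i.d. By $(\ast)$, the expected number of acceptances among $j_1,\dots,j_t$ given $J$ therefore depends only on $|J|$, and it is the same under both reports.

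Paper $k$ is reviewed exactly when every author is active after all the papers she ranked above it. Under the first report, this has probability
$$\mathbb E\Big[s(r_{j_1},\dots,r_{j_t})\prod_{l=1}^t\psi_l(r_{j_l})\Big].$$
Under the second report, the same formula holds with the two arguments of $s$ exchanged. The two utilities thus differ by $\mathbb E[P_{\rm acc}(Z_1)]$ times the quantity in (6), which is nonzero. ∎

## Appendix B: Proofs in Section 5

Fix $q^-<0<q^+$ and $\beta$. In both arguments, each paper independently has quality $q^-$ with probability $\beta$, and quality $q^+$ otherwise. The worst-case regret is at least the average regret under this prior. At the end, we take the supremum over $q^-$, $q^+$ and $\beta$.

### B.1 The Lower Bound for All Mechanisms

Let each team in a maximum matching submit one paper, and let the other teams submit none. No author has two papers, so the reports carry no information. The scores of the other papers are independent of the quality and score of a given paper. By (1), each of the $\nu$ papers contributes at least $\lambda_0$ to the average regret. Hence $R_{\rm all}\ge\lambda\nu$. ∎

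### B.2 The Lower Bound for Partition Mechanisms

Let every team submit one paper, and break ties in the true order uniformly at random. Condition on the partition. Choosing a common author from each block gives a cover, so there are at least $\tau$ blocks.

Fix a paper $j$ in a block of size $b$. Reveal to the mechanism the qualities of all other papers and the true order within every block. This can only help it. Suppose that $g$ of the other papers in the block of $j$ are good. Let $E$ be the event that $j$ lies below these $g$ papers and above the other $b-1-g$.

If $j$ is good, $E$ has probability $1/(g+1)$. If $j$ is bad, it has probability $1/(b-g)$. Both probabilities are at least $1/b$. Given $E$, everything that the mechanism sees apart from $r_j$ is independent of $r_j$ and has the same distribution in the two cases.

By (1), paper $j$ contributes at least $\lambda_0/b$ to the average regret. Each block therefore contributes at least $\lambda_0$, and $R_{\rm part}\ge\lambda\tau$. This argument does not use truthfulness. ∎
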